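# A Maximum Principle Proof of Convergence for Model-Free Approximate Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that markets to consumers through a sequence of messages must learn the long-run value of each message. Iyengar and Singal (2024) proposed model-free approximate Bayesian learning (MFABL) for this task, and used asynchronous stochastic approximation theory to prove that its beliefs converge to the optimal action values. We give a short, self-contained proof of their theorem under the same assumptions. Each belief mean is a running average, so the limit superior of the error at a state is at most an average of the same quantity over successor states. If the largest such error were positive, the states attaining it could hold a consumer forever, which the model forbids. The proof needs no weighted norm, contraction, or induction over error bounds. The same idea shows that forced exploration can be dropped when no action makes conversion certain.

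**Key words:** conversion funnel, Markov decision process, Q-learning, Thompson sampling, maximum principle

**History:** This version: January 2027.

## 1. Introduction

An online firm rarely wins a customer with one message. It sends several, and finds out only at the end whether they worked. Iyengar and Singal (2024) model this journey as a Markov decision process (MDP) called the *conversion funnel*. Their algorithm, MFABL, keeps a Beta belief about the value of each action in each state. After acting, it flips a coin whose bias is its current estimate of the value of the next state, and counts the outcome as if it were data. Their main result (their Theorem 1) says that the beliefs converge to the optimal action values with probability (w.p.) 1.

The result is not obvious, because the coins are generated from the beliefs they are meant to correct. There is also no discount factor to damp an error as it passes from state to state. The original proof handles both difficulties by checking the hypotheses of a general theorem of Tsitsiklis (1994), so most of the work lies inside that theorem. We show that a direct argument suffices.

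### 1.1. Our Approach and Contributions

Our argument has three parts.

**Averaging.** Up to a vanishing contribution from the prior, a belief mean is the average of its coin flips. By the strong law of large numbers, we may replace each flip by its conditional mean.

**Long-Run Errors.** We record one number per state, the limit superior $e_s$ of the error at state $s$. Averaging cannot increase a limit superior, so $e_s\le \max_a\sum_{s'}p_{sas'}e_{s'}$, where $p_{sas'}$ are the transition probabilities.

**Maximum Principle.** If the largest $e_s$ were positive, this inequality would give a policy that never leaves the states where it is attained. Since consumers always leave, every $e_s$ is zero.

The simplification comes from taking limits state by state *before* using absorption. The usual route uses absorption first, to build a norm in which the Bellman operator contracts, and must then carry that contraction through noisy, asynchronous updates. Table 1 compares the two.

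| Task | Contraction route | This paper |
|---|---|---|
| Remove the noise | Convergence lemma for Robbins–Monro recursions | Strong law, proved in three lines |
| Use absorption | Bound exit times over all policies, build a weighted norm, prove a contraction | Inspect the set where a vector is largest |
| Send the error to zero | Induction over shrinking bounds, with auxiliary noise sequences | One limit superior |

*Table 1. The ingredients of the two proofs.*

The saving in the first row relies on the counting form of MFABL, whereas the contraction route allows general step sizes. The work in the other two rows remains even when that route is specialized to MFABL.

As a by-product, we address a question that Iyengar and Singal leave open in their sensitivity analysis: whether sampling from the beliefs explores enough without $\epsilon$-greedy (Theorem 2).

### 1.2. Related Literature

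Three lines of work bear on ours.

**Stochastic Approximation.** The belief means of MFABL follow Q-learning with randomized targets. The standard convergence theorems are due to Jaakkola et al. (1994) and Tsitsiklis (1994). Theorem 3 of the latter, which Iyengar and Singal invoke, follows the contraction route. Theorem 2 of the same paper uses monotonicity instead. It needs uniqueness of the fixed point, two deterministic bounding sequences, and an induction that confines the iterates between them. We need none of these.

**Direct Proofs for Q-Learning.** Watkins and Dayan (1992) construct an auxiliary MDP, the action-replay process, and sketch an extension to undiscounted absorbing problems. Regehr and Ayoub (2021) give a nearly self-contained version for discounted problems. The closest work we know is Chang and Bansal (2026), who analyze Q-learning for reachability under a condition that matches our absorption assumption. Their proof uses all three ingredients in the middle column of Table 1. Baldan et al. (2025) treat such MDPs in a model-based setting, using the fact that a power of the Bellman operator contracts.

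**Limits and Maximum Principles.** Our tools are classical, and our contribution is to combine them into a short proof. Passing to upper limits and then applying a comparison principle is the method of Barles and Souganidis (1991) for numerical schemes. Its scalar form, $e\le\gamma e$, is familiar from discounted problems. Lemma 1 is the usual uniqueness argument for reachability equations (see Baier and Katoen 2008, Chapter 10). Fact 1 is Rajchman's strong law (see Chung 2001, §5.1), and Fact 2 uses the Stein identity for the Beta distribution (see Goldstein and Reinert 2013). Lemma 2 makes explicit a binomial lower bound on visits that Iyengar and Singal use in their rate analysis.

**Outline.** The model is in §2, the algorithm and results are in §3, and closing comments are in §4. The e-companion below contains complete proofs.

## 2. The Conversion Funnel MDP

We use the model of Iyengar and Singal (2024).

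**States and Actions.** An active consumer occupies a state in a finite set $\mathbb S$. She *leaves* when she enters one of two further states, $c$ (conversion) or $q$ (quitting). The firm chooses actions from a finite set $\mathbb A$. State-dependent action sets require only notational changes.

**Dynamics.** Each consumer independently starts at $s\in\mathbb S$ w.p. $\lambda_s$. Action $a$ moves her from $s$ to $s'\in\mathbb S\cup\{c,q\}$ w.p. $p_{sas'}$. A *policy* assigns a distribution over actions to each state.

**Assumption 1 (Absorption).** *No policy keeps a consumer in $\mathbb S$ forever with positive probability.*

**Assumption 2 (Connectedness).** *Each state in $\mathbb S$ is visited with positive probability under some policy.*

Both assumptions are made in the original paper and hold throughout.

**Optimal Values.** The firm earns 1 from a conversion and nothing otherwise. The optimal action value $Q^*_{sa}$ is the largest probability of eventual conversion after taking action $a$ at state $s$. The array $\mathbf Q^*$ satisfies the Bellman equation (Bertsekas and Tsitsiklis 1991):
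$$
Q^*_{sa}=p_{sac}+\sum_{s'\in\mathbb S}p_{sas'}\max_{a'}Q^*_{s'a'}. \tag{1}
$$
We do not need to know that (1) has a unique solution.

## 3. Model-Free Approximate Bayesian Learning

We recall the algorithm in §3.1, illustrate our argument in §3.2, and state the results in §3.3.

### 3.1. The Algorithm

MFABL holds a $\mathrm{Beta}(\alpha_{sa},\beta_{sa})$ belief for each $(s,a)\in\mathbb S\times\mathbb A$, starting from prior counts $(\alpha^0_{sa},\beta^0_{sa})$. The mean of this belief is $\overline Q_{sa}:=\alpha_{sa}/(\alpha_{sa}+\beta_{sa})$. An *iteration* serves one active consumer, say in state $s$, through two modules.

**Optimization Module.** With probability $\epsilon$, pick an action $a$ uniformly at random. Otherwise, sample independently from the beliefs at $s$ and pick the action $a$ with the largest sample. We say that $(s,a)$ is *played*.

**Attribution Module.** Observe the next state $s'$. The *feedback* is $f=1$ if $s'=c$, is $f=0$ if $s'=q$, and is drawn from $\mathrm{Bernoulli}(\max_{a'}\overline Q_{s'a'})$ otherwise. Add $f$ to $\alpha_{sa}$ and $1-f$ to $\beta_{sa}$.

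**The Run.** As in the original proof, we follow a single run on consumers $n=1,2,\ldots$ and number its iterations $i=1,2,\ldots$. We write $\overline Q_{sa}(i)$ for the mean at the start of iteration $i$. Consumers may come one after another, or their journeys may overlap. We require only that each is served until she leaves, and that the order of service does not anticipate future random draws.

**The Output.** A superscript $N$ marks the moment when consumers $1,\ldots,N$ have all left, which occurs w.p. 1 (Remark 1). Given the counts at that moment, the output $\mathbf Q^N$ has entries $Q^N_{sa}\sim\mathrm{Beta}(\alpha^N_{sa},\beta^N_{sa})$. We allow any dependence between the outputs for different $N$.

### 3.2. Motivation: A Funnel with One State

**Example 1 (Self-Loop).** Take one state and one action. The consumer converts w.p. $p$, stays w.p. $r<1$, and quits otherwise. Then $Q^*=p+rQ^*$, while the feedback has conditional mean $p+r\overline Q$. The bias of the feedback is therefore $r$ times the current error. Since $\overline Q$ averages the feedback, $e:=\limsup_i|\overline Q(i)-Q^*|$ satisfies $e\le re$, and so $e=0$.

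In a general funnel, an action may give the consumer no chance of leaving at once, so there is no common factor $r<1$. This is why we keep a separate error for each state.

### 3.3. Convergence of MFABL

The following is Theorem 1 of Iyengar and Singal (2024). The complete proof is in §EC.1.

**Theorem 1 (Asymptotic Convergence).** *Fix any $\epsilon\in(0,1]$ and any positive prior counts. Then $\mathbf Q^N\to\mathbf Q^*$ w.p. 1 as $N\to\infty$.*

*Proof Sketch.* Uniformly chosen actions alone take a positive fraction of consumers through each pair. The strong law and (1) then bound the long-run error at a state by an average of the long-run errors at its successors. The maximum principle makes all these errors zero. Finally, the counts grow at least linearly in $N$, so the outputs approach their means. ∎

The conclusion can be read as saying that the beliefs collapse onto $\mathbf Q^*$, or that draws from them converge to $\mathbf Q^*$ almost surely. We prove both.

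The next result, proved in §EC.2, is not used in the proof of Theorem 1.

**Theorem 2 (No Forced Exploration).** *Let $\epsilon=0$, fix any positive prior counts, and suppose that $Q^*_{sa}<1$ for all $(s,a)\in\mathbb S\times\mathbb A$. Then, w.p. 1, every pair is played infinitely often, the belief means converge to $\mathbf Q^*$, and the belief variances converge to zero.*

The condition on $\mathbf Q^*$ holds, for instance, if every action carries some risk that the consumer quits. It cannot be omitted (Remark 2).

## 4. Concluding Remarks

MFABL converges because its belief means are averages and its consumers eventually leave. Taking limits state by state lets us use each of these facts directly.

Our argument is qualitative, and we have not revisited the convergence rate that Iyengar and Singal derive from rates for Q-learning. Nor do we treat their pathwise variant of MFABL. Its feedback depends on the actions taken later in the journey, so its conditional mean no longer has the form of (1).

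## References

Baier C, Katoen JP (2008) *Principles of Model Checking* (MIT Press).

Baldan P, Gurke S, König B, Padoan T, Wittbold F (2025) Approximating fixpoints of approximated functions. arXiv:2501.08950.

Barles G, Souganidis PE (1991) Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4(3):271–283.

Bertsekas DP, Tsitsiklis JN (1991) An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Chang LC, Bansal S (2026) Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.

Chung KL (2001) *A Course in Probability Theory*, 3rd ed. (Academic Press).

Goldstein L, Reinert G (2013) Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *Journal of Applied Probability* 50(4):1187–1205.

Iyengar G, Singal R (2024) Model-free approximate Bayesian learning for large-scale conversion funnel optimization. arXiv:2401.06710.

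Jaakkola T, Jordan MI, Singh SP (1994) On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6(6):1185–1201.

Kalkanli C, Ozgur A (2021) Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158.

Regehr MT, Ayoub A (2021) An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Tsitsiklis JN (1994) Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202.

Watkins CJCH, Dayan P (1992) Q-learning. *Machine Learning* 8:279–292.

Williams D (1991) *Probability with Martingales* (Cambridge University Press).

---

# E-Companion

## EC.1. Proof of Theorem 1

We record two standard facts in §EC.1.1 and two lemmas about the funnel in §EC.1.2. The theorem follows in §EC.1.3.

### EC.1.1. Primer on Averages and Beta Moments

**Fact 1 (Strong Law).** *If random variables $w_k$ satisfy $|w_k|\le1$ and $\mathbb E[w_jw_k]=0$ for $j\ne k$, then $(w_1+\cdots+w_k)/k\to0$ w.p. 1.*

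**Proof.** The partial sums satisfy $\mathbb E[W_k^2]\le k$. Hence $\sum_m (W_{m^2}/m^2)^2$ has finite expectation, and $W_{m^2}/m^2\to0$ w.p. 1. For $m^2\le k<(m+1)^2$, we have $|W_k|/k\le(|W_{m^2}|+2m)/m^2$. ∎

**Fact 2 (Beta Moments).** *Let $X\sim\mathrm{Beta}(\alpha,\beta)$, $\nu:=\alpha+\beta$, and $Y:=X-\alpha/\nu$. Then $\mathbb E[Y^2]\le1/(4\nu)$ and $\mathbb E[Y^4]\le1/\nu^2$.*

**Proof.** The derivative of $x^\alpha(1-x)^\beta$ is $(\alpha-\nu x)x^{\alpha-1}(1-x)^{\beta-1}$. Integration by parts therefore gives $\nu\,\mathbb E[Y^{r+1}]=r\,\mathbb E[X(1-X)Y^{r-1}]$. Take $r=1$ and then $r=3$, using $X(1-X)\le1/4$. ∎

### EC.1.2. Supporting Lemmas

**Lemma 1 (Maximum Principle).** *If $x\in[0,\infty)^{\mathbb S}$ satisfies $x_s\le\max_a\sum_{s'\in\mathbb S}p_{sas'}x_{s'}$ for all $s\in\mathbb S$, then $x=0$.*

**Proof.** Suppose $M:=\max_sx_s>0$, and let $C:=\{s:x_s=M\}$. Each $s\in C$ has an action $a$ with $\sum_{s'\in\mathbb S}p_{sas'}x_{s'}\ge M$, which forces $\sum_{s'\in C}p_{sas'}=1$. Consider the policy that takes these actions on $C$ and acts uniformly at random elsewhere. By connectedness, a consumer reaches $C$ with positive probability. She then stays there forever, contradicting absorption. ∎

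**Remark 1 (Adaptive Rules).** Assumption 1 concerns fixed policies, while MFABL adapts to the history. Let $x_s$ be the supremum, over all history-dependent randomized rules, of the probability of never leaving when starting from $s$. Conditioning on the first step shows that $x$ satisfies the hypothesis of Lemma 1. So a consumer leaves w.p. 1 from any state and under any rule.

**Lemma 2 (Exploration).** *For each $(s,a)$ there is a constant $\eta>0$ such that, w.p. 1, for all large $N$, the pair is played for at least $\eta N$ of the first $N$ consumers.*

**Proof.** By connectedness, there is a route $(s_1,a_1),\ldots,(s_\ell,a_\ell)=(s,a)$ with
$$
2\eta:=\lambda_{s_1}\Big(\frac{\epsilon}{|\mathbb A|}\Big)^{\ell}\prod_{j<\ell}p_{s_ja_js_{j+1}}>0 .
$$
Give each consumer her own independent random numbers for her initial state, $\epsilon$-coins, uniform actions, and transitions. Let $G_n$ be the event that consumer $n$ begins with this route and that all $\ell$ actions come from the uniform choice. This event depends only on her own random numbers, and not on the beliefs. The $G_n$ are thus independent, each of probability $2\eta$. Apply Fact 1 to $\mathbf 1_{G_n}-2\eta$. ∎

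### EC.1.3. Proof of Theorem 1

**Step 1 (Averaging).** Fix $(s,a)$. By Lemma 2, it is played at infinitely many iterations $i_1<i_2<\cdots$ w.p. 1. Let $f_k$ be the feedback in iteration $i_k$, and let $\mathcal F_k$ be the history up to and including the choice of action in that iteration. The transition and the feedback are still to be drawn, so
$$
g_k:=\mathbb E[f_k\mid\mathcal F_k]=p_{sac}+\sum_{s'\in\mathbb S}p_{sas'}\max_{a'}\overline Q_{s'a'}(i_k). \tag{EC.1}
$$
The differences $f_k-g_k$ lie in $[-1,1]$. They are orthogonal because $f_j-g_j$ is $\mathcal F_k$-measurable for $j<k$. By Fact 1, w.p. 1 the belief mean after $k$ plays is
$$
\frac{\alpha^0_{sa}+f_1+\cdots+f_k}{\alpha^0_{sa}+\beta^0_{sa}+k}=\frac{g_1+\cdots+g_k}{k}+o(1). \tag{EC.2}
$$

**Step 2 (Convergence of the Means).** Fix a sample path on which (EC.2) holds for every pair, and define
$$
e_s:=\limsup_{i\to\infty}\,\max_a\big|\overline Q_{sa}(i)-Q^*_{sa}\big|\in[0,1].
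$$
For every $(s,a)$,
$$
\limsup_{i\to\infty}\big|\overline Q_{sa}(i)-Q^*_{sa}\big|
\;\le\;\limsup_{k\to\infty}\big|g_k-Q^*_{sa}\big|
\;\le\;\sum_{s'\in\mathbb S}p_{sas'}\,e_{s'}.
$$
The first inequality follows from (EC.2), since the mean is constant between plays and averaging cannot increase a limit superior. For the second, subtract (1) from (EC.1) and use $|\max_a y_a-\max_a z_a|\le\max_a|y_a-z_a|$.

Now take the maximum over $a$, which commutes with the limit superior because $\mathbb A$ is finite. This gives $e_s\le\max_a\sum_{s'\in\mathbb S}p_{sas'}e_{s'}$, so $e=0$ by Lemma 1. Each consumer takes at least one iteration, and hence $\overline Q^N_{sa}\to Q^*_{sa}$ as well.

**Step 3 (Convergence of the Outputs).** Fix $(s,a)$ and let $\nu_N:=\alpha^N_{sa}+\beta^N_{sa}$. By Lemma 2, w.p. 1 we have $\nu_N\ge\eta N$ for all large $N$. Fact 2 shows that the belief variance tends to zero, so the belief collapses onto $Q^*_{sa}$. Applied conditionally on the counts, it also gives
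$$
\mathbb E\Big[\sum_{N\ge1}\big(Q^N_{sa}-\overline Q^N_{sa}\big)^4\,\mathbf 1\{\nu_N\ge\eta N\}\Big]\le\sum_{N\ge1}\frac1{\eta^2N^2}<\infty .
$$
The series inside the expectation is therefore finite w.p. 1, so $Q^N_{sa}-\overline Q^N_{sa}\to0$ w.p. 1. Together with Step 2, this proves the theorem. ∎

## EC.2. Proof of Theorem 2

We use Lévy's conditional Borel–Cantelli lemma (Williams 1991, §12.15). For a filtration $(\mathcal H_i)$ and events $E_i\in\mathcal H_i$, it says that, almost surely on the event $\{\sum_i\mathbb P(E_i\mid\mathcal H_{i-1})=\infty\}$, infinitely many $E_i$ occur. Step 2 below adapts a standard argument for bandits (see, e.g., Kalkanli and Ozgur 2021).

**Step 1 (The Means Stay Away from 1).** Set $f_k=g_k=0$ if a pair has no $k$th play. The argument for (EC.2) then shows that it holds w.p. 1 for every pair that is played infinitely often.

Let $u_{sa}:=\limsup_i\overline Q_{sa}(i)$ and $u_s:=\max_au_{sa}$. If $(s,a)$ is played finitely often, then $u_{sa}<1$. Otherwise, (EC.1) and (EC.2) give
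$$
u_{sa}\le p_{sac}+\sum_{s'\in\mathbb S}p_{sas'}u_{s'}.
$$
Hence each state in $C:=\{s\in\mathbb S:u_s=1\}$ has an action that leads only into $C\cup\{c\}$. Under these actions, a consumer in $C$ never quits, so by Remark 1 she converts w.p. 1. Since all $Q^*_{sa}<1$, the set $C$ must be empty. Every individual mean is also below 1, so $\theta:=\sup_{i,s,a}\overline Q_{sa}(i)<1$ w.p. 1.

**Step 2 (Every Pair Is Played Infinitely Often).** On a given sample path, pick $y\in(\theta,1)$. By Markov's inequality, every belief at every iteration puts mass at least $1-\theta/y$ on $[0,y)$.

Suppose $s$ is visited infinitely often but $(s,a)$ is played finitely often. The belief for $(s,a)$ is then eventually fixed, with some mass $\delta>0$ on $(y,1]$. At each later visit to $s$, action $a$ is chosen with conditional probability at least $\delta(1-\theta/y)^{|\mathbb A|-1}$. By Lévy's lemma, such sample paths form a null set.

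Thus, at a state visited infinitely often, every action is played infinitely often. By the same lemma, every possible successor of that state is visited infinitely often. States with $\lambda_s>0$ are visited infinitely often, so connectedness extends the conclusion to all pairs.

Step 2 of §EC.1.3 now gives convergence of the means, and Fact 2 shows that the variances vanish. ∎

**Remark 2 (Certain Conversion).** Take $\epsilon=0$, one state, and two actions. Action 1 always converts and has prior counts $(1,1)$. Action 0 always leads to quitting and has prior counts $(1,2)$. After $k$ plays of action 1 and none of action 0, the latter is chosen w.p.
$$
\int_0^1x^{k+1}\,2(1-x)\,dx=\frac{2}{(k+2)(k+3)}.
$$
It is therefore never played w.p. $\prod_{k\ge0}\frac{(k+1)(k+4)}{(k+2)(k+3)}=\frac13$, in which case its belief stays at the prior. So Theorem 2 fails without its condition on $\mathbf Q^*$.
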